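# Endpoint underestimations of optimal order for the Tikhonov regularized total least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov regularized total least squares problem reduces to minimizing a function $\mathcal G$ of one variable, each value of which costs one trust region subproblem. The BTD algorithm of Xia, Wang and Yang bounds $\mathcal G$ on an interval from the two endpoint evaluations. Under a smoothness assumption, this bound has second-order error and the algorithm needs $O(\epsilon^{-1/2})$ evaluations. We determine how far bounds of this kind can be improved. Under the same assumption, we give a closed-form bound of third order wherever the Lagrange multiplier $\lambda$ increases. Using also the smallest eigenvalues of the two subproblems, we give a bound of fourth order and an algorithm with $O(\epsilon^{-1/4})$ evaluations. For smooth instances with a unique minimizer $\alpha^*$, we prove under linear independence conditions that these orders are best possible. Without the eigenvalues, the optimal number of evaluations is then $\Theta(\log\log(1/\epsilon))$ if $\lambda'(\alpha^*)>0$. If $\lambda'(\alpha^*)<0$, order two cannot be exceeded and $\Omega(\log(1/\epsilon))$ evaluations are necessary. All constants depend on the instance. The lower bounds concern methods that bound each interval from its endpoints and are valid for all instances.

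## 1 Introduction

When both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ contain noise, total least squares seeks the smallest correction of the data that makes $Ax\approx b$ consistent. Adding a Tikhonov penalty and eliminating the correction gives [2]

$$
({\rm P})\qquad \min_{x\in\mathbb R^n}\ \frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2,
$$

where $\rho>0$ and $L\in\mathbb R^{k\times n}$ has full row rank. Let the columns of $F$ be an orthonormal basis of ${\rm Null}(L)$. Every instance in this paper satisfies the condition of Beck and Ben-Tal [2],

$$
k=n\quad\text{or}\quad \lambda_{\min}\big([AF\ \ b]^T[AF\ \ b]\big)<\lambda_{\min}(F^TA^TAF),\tag{1}
$$

under which the optimal value $v$ is attained. See [9] for a recent study of attainment.

Put $p(x)=\|Ax-b\|^2$, $h(x)=\rho\|Lx\|^2$ and $g(x)=\|x\|^2+1$. Then (P) amounts to minimizing

$$
\mathcal G(\alpha):=\min\{p(x)/\alpha+h(x):\ g(x)=\alpha\},\qquad \alpha\ge1 .
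$$

One evaluation of $\mathcal G$ is a trust region subproblem (TRS). For $\alpha>1$ it returns a solution $x(\alpha)$ and a multiplier $\lambda(\alpha)$.

Beck and Ben-Tal [2] apply bisection to $\mathcal G'$, which may end at a local non-global minimizer. Xia, Wang and Yang [13] derived an underestimation of $\mathcal G$ on an interval from the evaluations at its endpoints. Their branch-and-bound algorithm, BTD, finds a global $\epsilon$-solution in $O(\epsilon^{-1/2})$ iterations under a smoothness assumption. The approach was extended to other fractional programs in [12].

The order of a bound governs how many intervals accumulate near a minimizer, which is known as the cluster problem [3, 11]. Third-order bounds can be built from Taylor expansions, but these need a Lipschitz constant of the Hessian over the whole interval [7]. We ask which order is possible from the endpoint evaluations alone. We are not aware of an earlier answer, or of an endpoint bound of order above two for (P).

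We distinguish three levels of endpoint data:

- Level 1 consists of the solutions, multipliers and optimal values. It contains everything that BTD uses.
- Level 2 adds $b$ and the products of the solutions with $A$ and $L$.
- Level 3 adds the smallest eigenvalue of each TRS matrix. This is already available when the TRS is solved by spectral decomposition, as in [13].

Under the smoothness, uniqueness and independence assumptions stated below, our results at the minimizer $\alpha^*$ are as follows.

| Data | Best possible order | Optimal number of evaluations if $\mathcal G''(\alpha^*)>0$ |
|---|---|---|
| Level 1 | 2 | $\Theta(\log(1/\epsilon))$ |
| Level 2, $\lambda'(\alpha^*)<0$ | 2 | $\Theta(\log(1/\epsilon))$ |
| Level 2, $\lambda'(\alpha^*)>0$ | 3 | $\Theta(\log\log(1/\epsilon))$ |
| Level 3 | 4 | $O(\log\log(1/\epsilon))$ |

The lower bounds hold on each such instance and for every branching rule. In the third row, $\mathcal G''(\alpha^*)>0$ turns out to be automatic.

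Under smoothness alone, level 3 reduces the complexity from $O(\epsilon^{-1/2})$ to $O(\epsilon^{-1/4})$. We also construct instances, smooth on the search interval, which show that the exponent $1/2$ is optimal at levels 1 and 2 and that $1/4$ is optimal at level 3.

Section 2 recalls the BTD bound and defines the model. Section 3 presents the new underestimations, and Section 4 proves that their orders are optimal. Section 5 gives the algorithm and the matching complexity bounds. Section 6 contains the examples, and Section 7 concludes.

We write $\|x\|_M^2=x^TMx$ and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O,\Omega,\Theta$, may depend on the instance and the initial interval, but not on $\epsilon$ or on a subinterval. Arithmetic is exact and $\epsilon\to0$.

## 2 The BTD bound and endpoint methods

Define $Q_\alpha=A^TA/\alpha+\rho L^TL$ and $f_\alpha=A^Tb/\alpha$.

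**Theorem 1 ([4, 8]).** *For $\alpha>1$, a vector $x(\alpha)$ attains $\mathcal G(\alpha)$ if and only if there is $\lambda(\alpha)\in\mathbb R$ with*

$$
M(\alpha):=Q_\alpha-\lambda(\alpha)I\succeq0,\qquad M(\alpha)x(\alpha)=f_\alpha,\qquad g(x(\alpha))=\alpha .
$$

Every such KKT pair satisfies

$$
\frac{p(x)}\alpha+h(x)-\lambda(\alpha)(g(x)-\alpha)=\mathcal G(\alpha)+\|x-x(\alpha)\|^2_{M(\alpha)}\quad\text{for all }x.\tag{2}
$$

We put $\mu(\alpha)=\alpha\lambda(\alpha)$.

**Assumption 1.** The initial interval $J=[\alpha_{\min},\alpha_{\max}]\subset(1,\infty)$ contains a global minimizer of $\mathcal G$, and $M(\alpha)\succ0$ on $J$.

The $O(\epsilon^{-1/2})$ bound of [13] assumes that $f_\alpha$ is never orthogonal to the lowest eigenspace of $Q_\alpha$. This implies $M(\alpha)\succ0$, since $f_\alpha\in{\rm Range}\,M(\alpha)$.

Under Assumption 1, the implicit function theorem shows that $x(\alpha)$, $\lambda(\alpha)$ and $\mathcal G(\alpha)$ are analytic on $J$. Moreover [2],

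$$
\mathcal G'(\alpha)=\lambda(\alpha)-p(x(\alpha))/\alpha^2.\tag{3}
$$

Consider an interval $[\alpha_1,\alpha_2]$ of length $\ell$. Write $x_i,\lambda_i,\mu_i,M_i,\mathcal G_i$ for the quantities at $\alpha_i$. For $\alpha\in[\alpha_1,\alpha_2]$ let

$$
\theta=\frac{\alpha_2(\alpha-\alpha_1)}{\alpha\ell},\qquad \bar\theta=1-\theta=\frac{\alpha_1(\alpha_2-\alpha)}{\alpha\ell},\qquad \omega=(\alpha-\alpha_1)(\alpha_2-\alpha).
$$

Then $1/\alpha=\bar\theta/\alpha_1+\theta/\alpha_2$. These are the weights of linear interpolation in $1/\alpha$, so every $C^2$ function $\phi$ satisfies

$$
\bar\theta\phi(\alpha_1)+\theta\phi(\alpha_2)=\phi(\alpha)+O(\omega).\tag{4}
$$

In this notation, the underestimation of [13] is

$$
B_1(\alpha)=\bar\theta\mathcal G_1+\theta\mathcal G_2-\frac{\mu_2-\mu_1}{\alpha\ell}\,\omega .
$$

We now make the three levels precise. Vectors are recorded through their inner products, that is, up to isometry.

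- The *level 1 data* are $\alpha_i,\lambda_i,\mathcal G_i$ and the Gram matrix of $x_1,x_2$.
- The *level 2 data* also include the Gram matrices of $b,Ax_1,Ax_2$ and of $Lx_1,Lx_2$.
- The *level 3 data* also include $\lambda_{\min}(Q_{\alpha_1})$ and $\lambda_{\min}(Q_{\alpha_2})$.

Another instance with the same $\rho$ is *$j$-consistent* if it has KKT pairs at $\alpha_1,\alpha_2$ with the same level $j$ data. It may have any dimension and need not satisfy Assumption 1. We denote its parametric function by $\widetilde{\mathcal G}$.

A *level $j$ underestimation* is a function that is determined by the level $j$ data and lies below every such $\widetilde{\mathcal G}$ on the interval. It has *order $q$* near a point if its distance from $\mathcal G$ is $O(\ell^q)$ on all intervals in a neighbourhood of that point.

Let $UB$ be the least value of $\mathcal G$ evaluated so far. A *level $j$ method* stops only when it has partitioned $J$ at evaluated points so that, on each piece, a level $j$ underestimation is at least $UB-\epsilon$. BTD with any branching rule is a level 1 method.

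Call an interval *$j$-certified* if $\widetilde{\mathcal G}\ge v-\epsilon$ on it for all $j$-consistent instances. Define

$$
N_j(\epsilon):=\text{the least number of pieces in a partition of $J$ into $j$-certified intervals}.
$$

Since $UB\ge v$, every level $j$ method makes more than $N_j(\epsilon)$ evaluations.

## 3 Underestimations of third and fourth order

Average (2) at $\alpha_1$ and $\alpha_2$ with weights $\bar\theta$ and $\theta$, and set $x=x(\alpha)$. This gives the exact error of the BTD bound:

$$
\mathcal G(\alpha)=B_1(\alpha)+R(x(\alpha)),\qquad R(x):=\bar\theta\|x-x_1\|_{M_1}^2+\theta\|x-x_2\|^2_{M_2}.\tag{5}
$$

We bound $R$ from below in terms of $D_i:=\|x_1-x_2\|^2_{M_i}$. By (2), these numbers are determined at level 2:

$$
D_1=\frac{p(x_2)}{\alpha_1}+h(x_2)-\lambda_1\ell-\mathcal G_1,\qquad D_2=\frac{p(x_1)}{\alpha_2}+h(x_1)+\lambda_2\ell-\mathcal G_2 .
$$

Define

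$$
B_2=B_1+\theta\bar\theta D_2\ \text{ if }\lambda_1\le\lambda_2,\qquad B_2=B_1\ \text{ otherwise}.
$$

Next let $\gamma_i=\lambda_{\min}(Q_{\alpha_i})-\lambda_i$. If $\gamma_1\gamma_2=0$, put $B_3=B_2$. Otherwise put

$$
r_-=\frac{\gamma_1}{\gamma_1+(\lambda_1-\lambda_2)_+},\qquad r_+=\frac{\alpha_2}{\alpha_1}+\frac{(\mu_2-\mu_1)_+}{\alpha_1\gamma_2},
$$

$$
B_3=B_1+\theta\bar\theta\,\frac{\theta D_1+\bar\theta\, r_-r_+D_2}{(\bar\theta r_-+\theta)(\bar\theta r_++\theta)} .
$$

The proof for $B_3$ uses two classical devices: the parallel sum of matrices [1], and a chord estimate on a spectral interval, as in Gauss–Lobatto bounds [5].

**Theorem 2.** *For $j=1,2,3$, $B_j$ is a level $j$ underestimation and $B_j\ge B_1$. Under Assumption 1, on every subinterval of $J$,*

$$
\mathcal G-B_1\le C\ell^2,\qquad \mathcal G-B_2\le C\ell^3\ \text{ if }\lambda_1\le\lambda_2,\qquad \mathcal G-B_3\le C\ell^4 .
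$$

*Proof.* The claims on $B_1$ follow from (5), and $B_j\ge B_1$ because $D_i\ge0$. We use the identities

$$
\begin{aligned}
M_1-M_2&=(\alpha_1^{-1}-\alpha_2^{-1})A^TA+(\lambda_2-\lambda_1)I,\\
\alpha_2M_2-\alpha_1M_1&=\ell\rho L^TL-(\mu_2-\mu_1)I .
\end{aligned}\tag{6}
$$

If $\lambda_1\le\lambda_2$, then $M_1\succeq M_2$, and

$$
R(x)=\theta\bar\theta D_2+\|x-\bar\theta x_1-\theta x_2\|^2_{M_2}+\bar\theta\|x-x_1\|^2_{M_1-M_2}\ge\theta\bar\theta D_2 .
$$

Under Assumption 1, at $x=x(\alpha)$ the second term is $O(\ell^4)$ by (4), and the third is $O(\ell^3)$. This proves the claims on $B_2$.

Now let $\gamma_1,\gamma_2>0$. Since $I\preceq M_i/\gamma_i$, (6) gives $r_-M_2\preceq M_1\preceq r_+M_2$. Choose coordinates in which the two quadratic forms are $M_2=I$ and $M_1={\rm diag}(r_i)$, and let $z=x_1-x_2$. With $s(r)=\bar\theta r+\theta$,

$$
\min_xR(x)=\theta\bar\theta\sum_i\frac{r_iz_i^2}{s(r_i)},\qquad D_1=\sum_ir_iz_i^2,\qquad D_2=\sum_iz_i^2 .
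$$

For $r\in[r_-,r_+]$, direct expansion gives

$$
\frac r{s(r)}-\frac{\theta r+\bar\theta r_-r_+}{s(r_-)s(r_+)}=\frac{\theta\bar\theta(r-r_-)(r_+-r)}{s(r)s(r_-)s(r_+)}\ge0.\tag{7}
$$

Hence $B_3\le B_1+\min R\le\mathcal G$.

Under Assumption 1 we have $r_-\ge c$, $r_+-r_-=O(\ell)$ and $D_2=O(\ell^2)$. So (7) gives $B_1+\min R-B_3=O(\ell^4)$. In the original coordinates, the Hessian of $R$ is at least $cI$, and by (4)

$$
\tfrac12\nabla R(x(\alpha))=\big(\lambda(\alpha)-\bar\theta\lambda_1-\theta\lambda_2\big)x(\alpha)=O(\ell^2).
$$

Thus $R(x(\alpha))-\min R=O(\ell^4)$ as well. ∎

## 4 Limits of endpoint underestimation

### 4.1 The multiplier near a minimizer

**Assumption 2.** $\mathcal G$ has only one global minimizer $\alpha^*$ in $J$, and it is interior to $J$.

By analyticity, there is then an even integer $d\ge2$, the *growth exponent*, such that

$$
c|\alpha-\alpha^*|^d\le\mathcal G(\alpha)-v\le C|\alpha-\alpha^*|^d\quad\text{on }J.\tag{8}
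$$

Write $x^*=x(\alpha^*)$ and $\mu^*=\mu(\alpha^*)$. By (3), $p(x^*)=\alpha^*\mu^*$ and $h(x^*)=v-\mu^*$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

(a) *$(\mu(\alpha)-\mu^*)/(\alpha-\alpha^*)\ge c$ for all $\alpha\in J\setminus\{\alpha^*\}$.*

(b) *If $\lambda'(\alpha^*)>0$, then $d=2$.*

*Proof.* (a) Setting $x=x^*$ in (2) gives

$$
\frac{(\alpha-\alpha^*)(\mu(\alpha)-\mu^*)}\alpha=\mathcal G(\alpha)-v+\|x^*-x(\alpha)\|^2_{M(\alpha)}\ge c\big(\sqrt{\alpha-1}-\sqrt{\alpha^*-1}\big)^2,
$$

which implies the claim.

(b) Regard $x$, $p$ and $h$ as functions of $\alpha$ along $x(\alpha)$. Let $H=\rho L^TL$ and $K=A^TA+\alpha H-\mu I$. Differentiating $Kx=A^Tb$ and $\|x\|^2=\alpha-1$ gives

$$
Kx'=(\mu'I-H)x,\qquad Kx''=2(\mu'I-H)x'+\mu''x,\qquad x^Tx'=\tfrac12 .
$$

Therefore $\chi:=x'^TKx'$ satisfies

$$
\chi=(\mu'-h')/2,\qquad \chi'=\mu''+3x'^T(\mu'I-H)x'.
$$

By (3), the function $E=\alpha(\mathcal G-v)$ has $E'=\mu+h-v$. Hence

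$$
E''=\mu'+h'=2(\mu'-\chi),\qquad E'''=6x'^T(H-\mu'I)x'.
$$

Suppose $d\ge4$. Then $E''=E'''=0$ at $\alpha^*$. At this point $\alpha\mu'-\mu=\alpha^2\lambda'>0$, so

$$
\|Ax'\|^2=\chi-\alpha x'^THx'+\mu\|x'\|^2=\mu'-(\alpha\mu'-\mu)\|x'\|^2\le\mu'.
$$

Also, $p=\alpha(\mathcal G-h)$ gives $p'=\mu-\alpha h'=\mu+\alpha\mu'$ there. Since $p'=2(Ax-b)^TAx'$, the Cauchy–Schwarz inequality yields

$$
(\mu+\alpha\mu')^2\le4p\|Ax'\|^2\le4\alpha\mu\mu'.
$$

This means $(\alpha\mu'-\mu)^2\le0$, a contradiction. ∎

### 4.2 Instances with the same endpoint data

We follow the classical principle of exhibiting instances that a method cannot tell apart [10]. Let

$$
\mathcal N={\rm Null}(L)+\{x:Ax\in{\rm span}(b)\},
$$

and let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. If $L$ is nonsingular and $[A\ \ b]$ has full column rank, then $\Pi=I$. Since $p(x)\ge{\rm dist}(Ax,{\rm span}(b))^2$, there is $c_0>0$ with

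$$
p(x)\ge c_0\|\Pi x\|^2,\qquad h(x)\ge c_0\|\Pi x\|^2\qquad\text{for all }x.\tag{9}
$$

**Assumption 3.** The vectors $\Pi x^*$ and $\Pi x'(\alpha^*)$ are linearly independent. So are $\Pi x^*$ and $\Pi x(\alpha)$ for every $\alpha\in[\alpha_{\min},\alpha^*)$.

The second part follows from the first if $J$ is short. By (9), the assumption implies $\mu^*>0$.

We describe new instances by triples $(\tilde p,\tilde h,\tilde g)$. Here $\tilde p$ is a nonnegative quadratic function, $\tilde h$ is a nonzero positive semidefinite form, and $\tilde g-1$ is a positive definite form. In orthonormal coordinates for $\tilde g-1$, every such triple comes from some $(\tilde A,\tilde b,\tilde L)$ with $\tilde L$ of full row rank.

Condition (1) involves only the restrictions of $\tilde p$ and $\tilde g$ to the null space of $\tilde h$. In this section these restrictions are always copies of the original ones, so (1) is preserved.

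The next lemma moves a small part of the instance into new coordinates without changing the endpoint data.

**Lemma 2.** *Let $W\subset\mathcal N^\perp$ be a subspace with orthogonal projector $\Pi_W$, and let $0<t<1$. Let $P^\circ,H^\circ$ be symmetric matrices of norm less than $c_0$ that vanish on $W^\perp$ and are positive definite on $W$. Let $\bar p,\bar h>0$. Put $M_i^\circ=P^\circ/\alpha_i+H^\circ-t\lambda_i\Pi_W$, and suppose that*

$$
0\preceq M_i^\circ\preceq M_i,\qquad M_i^\circ x_i=0,\qquad \bar p/\alpha_i+\bar h\ge\lambda_i\qquad(i=1,2).
$$

*Then some 2-consistent instance satisfies*

$$
\widetilde{\mathcal G}(\alpha)\le\mathcal G(\alpha)-x(\alpha)^T\Big[\frac{P^\circ}\alpha+H^\circ-t\Big(\frac{\bar p}\alpha+\bar h\Big)\Pi_W\Big]x(\alpha).\tag{10}
$$

*Proof.* For $(x,z,w)\in\mathbb R^n\times W\times\mathbb R$ define

$$
\begin{aligned}
\tilde p&=p(x)-x^TP^\circ x+z^TP^\circ z+\bar pw^2,\\
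\tilde h&=h(x)-x^TH^\circ x+z^TH^\circ z+\bar hw^2,\\
\tilde g&=g(x)-t\|\Pi_Wx\|^2+t\|z\|^2+w^2 .
\end{aligned}
$$

By (9) this is an admissible triple. The linear map $\iota(x)=(x,\Pi_Wx,0)$ preserves all three functions, and hence all the inner products in the level 2 data. The null space of $\tilde h$ is $\iota({\rm Null}(L))$.

By (2) and $M_i^\circ x_i=0$,

$$
\frac{\tilde p}{\alpha_i}+\tilde h-\lambda_i(\tilde g-\alpha_i)=\mathcal G_i+\|x-x_i\|^2_{M_i-M_i^\circ}+\|z\|^2_{M_i^\circ}+\Big(\frac{\bar p}{\alpha_i}+\bar h-\lambda_i\Big)w^2 .
$$

This is minimized at $\iota(x_i)$. So $(\iota(x_i),\lambda_i)$ is a KKT pair, and the instance is 2-consistent.

Finally, the point $(x(\alpha),0,\sqrt t\,\|\Pi_Wx(\alpha)\|)$ has $\tilde g=\alpha$. Its objective value is the right side of (10). ∎

**Theorem 3.** *Suppose Assumptions 1–3 hold. There are $c>0$ and $U=[\alpha^*-\delta,\alpha^*+\delta]\subset J$, with $\delta>0$, such that the following hold for every $[\alpha_1,\alpha_2]\subset J$ and every $\alpha\in[\alpha_1,\alpha_2]\cap U$.*

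(a) *If $[\alpha_1,\alpha_2]\subset U$, some 1-consistent instance has $\widetilde{\mathcal G}(\alpha)\le\mathcal G(\alpha)-c\,\omega$.*

(b) *If $[\alpha_1,\alpha_2]\subset U$ and $\lambda'(\alpha^*)<0$, some 2-consistent instance has $\widetilde{\mathcal G}(\alpha)\le\mathcal G(\alpha)-c\,\omega$.*

(c) *Some 2-consistent instance has $\widetilde{\mathcal G}(\alpha)\le\mathcal G(\alpha)-c(\alpha-\alpha_1)\,\omega$.*

(d) *Suppose that $\lambda_{\min}(Q_{\alpha^*})$ is simple with eigenvector $e$, and that $\Pi x^*,\Pi x'(\alpha^*),\Pi e$ are linearly independent. If $[\alpha_1,\alpha_2]\subset U$, some 3-consistent instance has $\widetilde{\mathcal G}(\alpha)\le\mathcal G(\alpha)-c\,\omega^2$.*

*Proof.* We shrink $U$ finitely many times. By Assumption 3, there is a smooth $u(\alpha)\in\mathcal N^\perp$ on $U$ with $u(\alpha)^Tx(\alpha)=0$ and $u(\alpha)^Tx'(\alpha)=1$. For $[\alpha_1,\alpha_2]\subset U$ put $u_i=u(\alpha_i)$. Then

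$$
u_i^Tx(\alpha)=(\alpha-\alpha_i)(1+O(\delta)).\tag{11}
$$

Define symmetric matrices $X,Y$ by $X/\alpha_i+Y=u_iu_i^T$ for $i=1,2$. They vanish on $\mathcal N$, and they are uniformly bounded because $u_1-u_2=O(\ell)$. By (11),

$$
x(\alpha)^T(X/\alpha+Y)x(\alpha)=\bar\theta\,(u_1^Tx(\alpha))^2+\theta\,(u_2^Tx(\alpha))^2\ge c\,\omega.\tag{12}
$$

(a) For a small constant $\kappa>0$, take

$$
\tilde p=p-\kappa x^TXx,\qquad \tilde h=h-\kappa x^TYx,\qquad \tilde g=g.
$$

By (9), the triple is admissible and $\tilde h$ has null space ${\rm Null}(L)$. We have $M_i-\kappa u_iu_i^T\succeq0$ and $u_i^Tx_i=0$, so $x_i,\lambda_i,\mathcal G_i$ are unchanged. Evaluate the new objective at $x(\alpha)$ and use (12).

(b) Let

$$
\bar p=\alpha_1\alpha_2(\lambda_1-\lambda_2)/\ell,\qquad \bar h=(\mu_2-\mu_1)/\ell,
$$

so that $\bar p/\alpha_i+\bar h=\lambda_i$. For small $\delta$, both numbers lie in $[c,C]$, by $\lambda'(\alpha^*)<0$ and Lemma 1(a). Apply Lemma 2 with

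$$
W=\mathcal N^\perp,\qquad P^\circ=t(\bar p\,\Pi+\kappa X),\qquad H^\circ=t(\bar h\,\Pi+\kappa Y).
$$

Here $M_i^\circ=t\kappa u_iu_i^T$, so all hypotheses hold for small constants $\kappa,t>0$. The bracket in (10) equals $t\kappa(X/\alpha+Y)$, and (12) applies.

(c) The numbers $\lambda_2$ and $(\mu_2-\mu_1)/\ell$ extend continuously to the compact set of pairs $\alpha_1\le\alpha_2$ in $J$. By Lemma 1(a) and $\mu^*>0$, both are positive when $\alpha_1\le\alpha^*\le\alpha_2$. So for small $\delta$ there is a constant $\eta>0$ such that both exceed $2\eta$ on every interval that meets $U$.

Similarly, the area spanned by $\Pi x(\alpha)$ and $\Pi(x(\alpha)-x_1)/(\alpha-\alpha_1)$ extends continuously to $\alpha_1\le\alpha$. It is positive when $\alpha=\alpha^*$ by Assumption 3, and hence at least $c$ when $\alpha\in U$. Thus there is a unit vector $a\in\mathcal N^\perp$ with

$$
a^Tx_1=0,\qquad |a^Tx(\alpha)|\ge c(\alpha-\alpha_1).
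$$

Apply Lemma 2 with $W={\rm span}(a)$ and

$$
P^\circ=t(\mu_2-\eta\alpha_2)aa^T,\qquad H^\circ=t\eta\,aa^T,\qquad \bar p=\mu_2-2\eta\alpha_2,\qquad \bar h=2\eta .
$$

Then $M_2^\circ=0$ and $\bar p/\alpha_2+\bar h=\lambda_2$. Moreover,

$$
M_1^\circ=t\,\frac{\mu_2-\mu_1-\eta\ell}{\alpha_1}\,aa^T,\qquad \frac{\bar p}{\alpha_1}+\bar h-\lambda_1=\frac{\mu_2-\mu_1-2\eta\ell}{\alpha_1}>0 .
$$

The hypotheses therefore hold for a small constant $t$. The term subtracted in (10) is $t\eta(\alpha_2-\alpha)(a^Tx(\alpha))^2/\alpha$, as required.

(d) On a small $U$, the lowest eigenvalue of $Q_\alpha$ is uniformly separated from the others and has a smooth eigenvector $e(\alpha)$. By the additional independence, we may require $u(\alpha)^Te(\alpha)=0$ too.

For a constant $\Lambda$, define $y(\alpha)=y_P/\alpha+y_H$ by $y(\alpha_1)=u_1$ and $y(\alpha_2)=(1+\Lambda\ell)u_2$. The vectors $y_P,y_H\in\mathcal N^\perp$ are uniformly bounded. By (4),

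$$
r:=y(\alpha)^Tx(\alpha)=O(\omega)+\Lambda\ell\theta\,u_2^Tx(\alpha),
$$

where the first term does not depend on $\Lambda$. By (11), a large $\Lambda$ gives $\omega\le|r|\le C\omega$.

For a large constant $S$, define on $\mathbb R^n\times\mathbb R$

$$
\tilde p=p+2w\,y_P^Tx+Sw^2,\qquad \tilde h=h+2w\,y_H^Tx+Sw^2,\qquad \tilde g=g+w^2 .
$$

By (9), $\tilde p\ge0$ and $\tilde h\ge h/2+w^2$. The new TRS matrix at $\alpha_i$ is $Q_{\alpha_i}$ bordered by $y(\alpha_i)$, with corner entry $S/\alpha_i+S$. Since $y(\alpha_i)\perp e(\alpha_i)$, a Schur complement shows that its smallest eigenvalue is unchanged for large $S$. Since $y(\alpha_i)\perp x_i$, the pair $((x_i,0),\lambda_i)$ is a KKT pair. So the instance is 3-consistent.

Put $S'=S/\alpha+S-\lambda(\alpha)$, which is at least $1$ for large $S$. By (2), the objective on $\tilde g=\alpha$ equals

$$
\mathcal G(\alpha)+\|x-x(\alpha)\|^2_{M(\alpha)}+2w\,y(\alpha)^Tx+S'w^2 .
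$$

Take $w=-r/S'$ and $x=(1-w^2/(\alpha-1))^{1/2}x(\alpha)$. The value is $\mathcal G(\alpha)-r^2/S'+O(r^4)$. Shrinking $\delta$ once more finishes the proof. ∎

Taking $\alpha$ to be the midpoint of the interval and using Theorem 2 gives the exact orders.

**Corollary 1.** *Under Assumptions 1–3, the best possible order near $\alpha^*$ is two at level 1. At level 2 it is two if $\lambda'(\alpha^*)<0$ and three if $\lambda'(\alpha^*)>0$. At level 3 it is four under the hypothesis of Theorem 3(d). In each case $B_j$ attains it.*

## 5 Branch-and-bound algorithm and its optimality

### 5.1 The algorithm

As in BTD, branching is guided by the minimizer of the underestimation. To benefit from the higher order, we cut out a short window around that point. Each $B_j$ is a rational function of bounded degree, so the cost of minimizing it does not depend on $n$.

> **Algorithm E$_j$** ($j=1,2,3$)
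>
> 1. Evaluate $\mathcal G$ at the endpoints of $J$ and start from the partition $\{J\}$.
> 2. Select a piece with the least value $LB:=\min B_j$. Let $\ell$ be its length and let $\tilde\alpha$ attain $LB$. Evaluate $\mathcal G(\tilde\alpha)$.
> 3. If $UB\le LB+\epsilon$, return the best evaluated point.
> 4. If $\ell>1/64$, bisect the piece. Otherwise, cut it at those of the points $\tilde\alpha\pm\ell^{4/3}$ that are interior to it, and bisect the parts that do not contain $\tilde\alpha$.
> 5. Evaluate $\mathcal G$ at the new endpoints and go to Step 2.

An iteration uses at most five evaluations. Since always $LB\le v$, the output is a global $\epsilon$-solution. Define

$$
\Psi_{q,d}(\epsilon)=\begin{cases}\log\log(1/\epsilon),&d<q,\\ \log(1/\epsilon),&d=q,\\ \epsilon^{1/d-1/q},&d>q.\end{cases}
$$

**Theorem 4.** *Under Assumption 1, Algorithm E$_3$ stops after $O(\epsilon^{-1/4})$ evaluations. Under Assumptions 1 and 2, Algorithm E$_j$ stops after $O(\Psi_{q,d}(\epsilon))$ evaluations. Here $q=4$ if $j=3$, $q=3$ if $j=2$ and $\lambda'(\alpha^*)>0$, and $q=2$ otherwise.*

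*Proof.* Each child is at most half as long as its parent. Hence the subdivided intervals with lengths in $(2^{-i-1},2^{-i}]$ have disjoint interiors, and there are $O(2^i)$ of them. Every subdivided interval satisfies

$$
\max\{\epsilon,\ \mathcal G(\tilde\alpha)-v\}\le\mathcal G(\tilde\alpha)-B_j(\tilde\alpha).\tag{13}
$$

For $j=3$, Theorem 2 then gives $\ell\ge c\epsilon^{1/4}$. Summing over $i$ proves the first claim.

Now add Assumption 2 and fix a small constant $\ell_0\le1/64$. Only $O(1)$ subdivided intervals are longer than $\ell_0$. For the others, (8) and (13) give $|\tilde\alpha-\alpha^*|\le C\ell^{2/d}$, so they lie in a neighbourhood of $\alpha^*$ where $B_j$ has order $q$. Using (13) again,

$$
\ell\ge c\epsilon^{1/q},\qquad |\tilde\alpha-\alpha^*|\le C\ell^{q/d}.
$$

Thus the $i$th length class has $O(1+2^{i(1-q/d)})$ members. Summation proves the claim for $d\ge q$.

If $d<q$, then $d=2$ and $q\ge3$. For small $\ell_0$ we get $|\tilde\alpha-\alpha^*|\le C\ell^{3/2}\le\ell^{4/3}/2$. On every child outside the window, (8) gives

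$$
B_j\ge v+c\ell^{8/3}-C\ell^3>v,
$$

so such a child is never selected. The remaining child has length $\ell'\le2\ell^{4/3}$, that is, $8\ell'\le(8\ell)^{4/3}$. The short subdivided intervals therefore form $O(1)$ chains, each with $O(\log\log(1/\epsilon))$ members. ∎

### 5.2 Matching lower bounds

**Theorem 5.** *Suppose Assumptions 1–3 hold.*

(a) *If $\lambda'(\alpha^*)>0$, then $N_1(\epsilon)=\Theta(\log(1/\epsilon))$ and $N_2(\epsilon)=\Theta(\log\log(1/\epsilon))$.*

(b) *If $\lambda'(\alpha^*)<0$, then $N_1(\epsilon)$ and $N_2(\epsilon)$ are both $\Theta(\log(1/\epsilon))$ when $d=2$, and both $\Theta(\epsilon^{1/d-1/2})$ when $d\ge4$.*

(c) *If $d\ge6$, the hypothesis of Theorem 3(d) holds, and $J$ is replaced by $U$, then $N_3(\epsilon)=\Theta(\epsilon^{1/d-1/4})$.*

*In each case Algorithm E$_j$ is optimal among level $j$ methods, up to a factor independent of $\epsilon$.*

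*Proof.* The final partition of Algorithm E$_j$ is $j$-certified. So the upper bounds follow from Theorem 4 and Lemma 1(b).

Take any $j$-certified partition with $j\le2$. A 2-consistent instance is also 1-consistent. By Theorem 3(c) and (8), every piece $[\alpha_1,\alpha_2]$ therefore satisfies

$$
(\alpha-\alpha_1)^2(\alpha_2-\alpha)\le C(|\alpha-\alpha^*|^d+\epsilon)\quad\text{for }\alpha\in[\alpha_1,\alpha_2]\cap U.\tag{14}
$$

If $j=1$ or $\lambda'(\alpha^*)<0$, then by Theorem 3(a,b) every piece contained in $U$ also satisfies

$$
(\alpha-\alpha_1)(\alpha_2-\alpha)\le C(|\alpha-\alpha^*|^d+\epsilon)\quad\text{for }\alpha\in[\alpha_1,\alpha_2].\tag{15}
$$

*Case $d=2$.* Put $r_0=\sqrt\epsilon$. While $r_i\le\delta/2$, take the piece with $\alpha_1<\alpha^*-r_i\le\alpha_2$ and set $r_{i+1}=\alpha^*-\alpha_1$. These pieces are distinct.

If $r_{i+1}>4r_i$, the point $\alpha=\alpha^*-2r_i\in U$ satisfies

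$$
\alpha-\alpha_1\ge r_{i+1}/2,\qquad \alpha_2-\alpha\ge r_i .
$$

Then (14) gives $r_{i+1}\le C\sqrt{r_i}$. This inequality also holds if $r_{i+1}\le4r_i$. Hence $r_i\le C\epsilon^{2^{-i-1}}$, and there are $\Omega(\log\log(1/\epsilon))$ pieces.

Suppose (15) is available. If $i\ge1$ and $r_i$ is below a small constant, the chosen piece is $[\alpha^*-r_{i+1},\alpha^*-r_i]$, and it lies in $U$ because $r_{i+1}\le C\sqrt{r_i}$. The same choice of $\alpha$ now gives $r_{i+1}\le Cr_i$. Since $r_1\le C\epsilon^{1/4}$, there are $\Omega(\log(1/\epsilon))$ pieces.

*Case $d\ge4$.* Let $V=[\alpha^*-\epsilon^{1/d},\alpha^*]$, on which $\mathcal G-v\le C\epsilon$. Apply (14) at the midpoint of the intersection of a piece with $V$. This shows that the intersection has length $O(\epsilon^{1/3})$.

At most two pieces overlap $V$ without being contained in it. For small $\epsilon$ they cover at most half of $V$. By (15), the pieces contained in $V$ have length $O(\epsilon^{1/2})$. This proves (b).

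For (c), Theorem 3(d) applies to every piece of a 3-certified partition. The same midpoint argument shows that each piece meets $V$ in length $O(\epsilon^{1/4})$. ∎

## 6 Examples

Both signs of $\lambda'(\alpha^*)$ already occur in dimension two.

**Example 1.** Let $x=(y,z)^T\in\mathbb R^2$, $L=I$, $\rho=1$ and

$$
p(x)=\sigma g(x)+3z^2-6y-12z+15,\qquad\sigma\ge3 .
$$

The homogenization of $p$ is positive definite. So $p=\|Ax-b\|^2$ with $[A\ \ b]$ of full column rank, and $\Pi=I$. The objective of (P) equals

$$
\sigma+2+\frac{(\|x\|^2-2)^2+3(y-1)^2+6(z-1)^2}{g(x)} .
$$

Hence $\alpha^*=3$ and $d=2$.

The KKT pairs are $x(\alpha)=(3/t,\ 6/(t+3))^T$ and $\mu(\alpha)=\sigma+\alpha-t$, where $t>0$ solves

$$
9/t^2+36/(t+3)^2=\alpha-1.
$$

We have $\alpha M(\alpha)={\rm diag}(t,t+3)\succ0$, and the slope $2t/(t+3)$ of $x(\alpha)$ has a nonvanishing derivative in $\alpha$. So Assumptions 1–3 hold on every $J\subset(1,\infty)$ with $3$ in its interior.

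At $\alpha^*$ we have $t=3$ and $t'=-1$, which gives $\lambda'(\alpha^*)=(6-\sigma)/9$. Thus $N_2(\epsilon)=\Theta(\log\log(1/\epsilon))$ for $3\le\sigma<6$, and $N_2(\epsilon)=\Theta(\log(1/\epsilon))$ for $\sigma>6$. In both cases BTD needs $\Omega(\log(1/\epsilon))$ evaluations with any branching rule.

Next we realize every larger growth exponent. Chains of quadratic equations are a standard source of flat minima [6]. Here the chain has to fit the special form of (P).

**Proposition 1.** *For every even $d\ge4$ there are an instance with $n=d/2+1$ and an interval $J$ that satisfy Assumptions 1–3 and the hypothesis of Theorem 3(d), with growth exponent $d$ and $\lambda'(\alpha^*)<0$.*

*Proof.* *The chain.* Let $\nu=d/2-1$. For $y\in\mathbb R^\nu$ put $s_i=y_1+\dots+y_i$, $s_0=0$ and $s=s_\nu$. Define $r(y)\in\mathbb R^\nu$ by

$$
r_i=sy_i-s_{i-1}=s\,s_i-(1+s)s_{i-1}.
$$

Considering the cases $s=0$ and $s\ne0$ shows that $r(y)=0$ only for $y=0$. Expansion gives

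$$
\|r\|^2=s^2\|y\|^2+s\|y\|^2-s^3+\sum_{i<\nu}s_i^2 .\tag{16}
$$

Let $y^\circ(t)$ be the curve with $s_i=t\,(t/(1+t))^{\nu-i}$ for $1\le i\le\nu$. Then $r(y^\circ(t))=O(|t|^{\nu+1})$. Conversely, solving the recursion downward from $i=\nu$ gives, near $y=0$,

$$
y=y^\circ(s)+O(\|r\|),\qquad |s|^{\nu+1}=O(\|r\|).\tag{17}
$$

Along $y^\circ$, the linear functions $s_\nu,\dots,s_1$ vanish to orders $1,\dots,\nu$. So every polynomial in $y$ agrees along $y^\circ$ with an affine function up to $O(|t|^{\nu+1})$. By (17), it differs from that affine function by $O(\|r\|)$ near $0$. In particular, there is a linear $\varphi(y)$ with

$$
\xi:=\|y\|^2+\varphi(y)=O(\|r\|).
$$

*A flat quartic.* For $x=(y,\eta,z)\in\mathbb R^{\nu+2}$ define

$$
\begin{aligned}
g&=1+\|y-\tfrac z2\mathbf 1\|^2+\eta^2+z^2,\\
h&=\|y\|^2+s^2+2z(s+\varphi)+2\eta^2+\beta z^2 .
\end{aligned}
$$

Here $\mathbf 1$ is the all-ones vector and $\beta$ is so large that $h$ is positive definite. We use $g-1$ as the squared Euclidean norm of $x$.

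Let $x^*=(0,0,1)$, $\alpha^*=g(x^*)$ and $w=z-1$. For $\gamma,S>0$ and a linear $\psi(y)$, put

$$
\mathcal K=\sum_{i=1}^\nu s_i^2+(s+\varphi)^2+\gamma\eta^2+w\psi(y)+Sw^2,\qquad \Phi=(h-\beta)(g-\alpha^*)+\mathcal K .
$$

By (16), on the hyperplane $w=0$,

$$
\Phi=\|r\|^2+(\xi+\eta^2)^2+\eta^4+\eta^2(\gamma+\|y\|^2+s^2),\tag{18}
$$

which vanishes only at $x^*$.

At $\eta=0$, the coefficient of $w$ in $(h-\beta)(g-\alpha^*)$ is a polynomial in $y$ that vanishes at $0$. Choose $\psi$ so that the corresponding coefficient in $\Phi$ is $O(\|r\|)$. Since $\Phi$ is even in $\eta$, near $x^*$ we have

$$
\Phi=\|r\|^2+\xi^2+w\,O(\|r\|)+w^2(S+O(1))+\eta^2\big(\gamma+O(\|x-x^*\|)\big).
$$

Take $S$ large, so that in particular the restriction of $\mathcal K$ to $\eta=0$ is positive definite. Take $\gamma$ below the least eigenvalue of this restriction. On a neighbourhood of $x^*$ we then have

$$
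\Phi\ge c(\|r\|^2+w^2+\eta^2).\tag{19}
$$

The quartic part of $\Phi$ is positive definite. Hence $\{\Phi\le0\}\setminus\{x^*\}$ is compact, and by (18) it avoids $w=0$. Increasing $S$ therefore makes $\Phi>0$ away from $x^*$, and it preserves the earlier properties.

*The instance.* Put $p=\mathcal K-\alpha^*(h-\beta)+\sigma g$. For large $\sigma$, the homogenization of $p$ is positive definite, so we obtain an instance with $k=n$ and $\Pi=I$. Its objective is $\sigma+\beta+\Phi/g$, with unique minimizer $x^*$. Moreover,

$$
\frac p{\alpha^*}+h-\frac\sigma{\alpha^*}(g-\alpha^*)=\sigma+\beta+\frac{\mathcal K}{\alpha^*}.
$$

Thus $M(\alpha^*)\succ0$, and its lowest eigenvalue is simple with eigenvector $e$ along the $\eta$-axis.

By (17) and (19), $|g-\alpha^*|^d\le C\Phi$ near $x^*$. On the curve $(y^\circ(t),0,1)$ we have $\Phi=O(t^d)$ and $g-\alpha^*=-t+O(t^2)$. So the growth exponent is exactly $d$.

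Since $\Phi(x(\alpha))=O(|\alpha-\alpha^*|^4)$, (19) forces the $\eta$- and $z$-components of $x'(\alpha^*)$ to vanish. Also $x'(\alpha^*)\ne0$, because $g(x(\alpha))=\alpha$. Hence $x^*,x'(\alpha^*),e$ are linearly independent, and all the assumptions hold on a short interval $J$ around $\alpha^*$.

Finally, raising $\sigma$ by $\Delta$ leaves $x(\alpha)$ and $M(\alpha)$ unchanged and adds $\Delta/\alpha$ to $\lambda(\alpha)$. So $\lambda'(\alpha^*)<0$ for large $\sigma$. ∎

Taking $d$ large in Theorem 5(b,c) gives the following.

**Corollary 2.** *For every $\tau>0$ there are a fixed instance and an interval satisfying Assumption 1 on which every level 1 or level 2 method needs $\Omega(\epsilon^{-1/2+\tau})$ evaluations, and every level 3 method needs $\Omega(\epsilon^{-1/4+\tau})$.*

## 7 Conclusions

Under the stated smoothness, uniqueness and independence assumptions, we have found the best order of an endpoint underestimation for (P) at three levels of information. The BTD bound has optimal order for the data it uses. If the multiplier has positive derivative at the minimizer, one extra term raises the order to three and lowers the number of evaluations from $\Theta(\log(1/\epsilon))$ to $\Theta(\log\log(1/\epsilon))$. If the derivative is negative, level 2 data allow no gain in order. The smallest eigenvalues remove this obstruction: they give order four and the optimal exponent $1/4$.

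The lower bounds do not cover methods that combine more than two evaluations in one bound, or that use $A$ and $L$ in other ways. The exact complexity remains open at level 2 when $\lambda'(\alpha^*)=0$, and at level 3 when $d\le4$. We have not tested the algorithm numerically, and the constant in the fourth-order estimate may be large when $M(\alpha)$ is nearly singular.
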